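\documentclass[11pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\RSet}{\mathbb{R}}
\newcommand{\ZSet}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\sech}{sech}

\begin{document}

\title{Commensurate conduction delays and the edge of synchrony in adaptive Haken Lighthouse networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

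\begin{abstract}
Activity-dependent myelination has been proposed to synchronise spiking Haken Lighthouse networks by making each conduction delay a whole number of periods. We show that this target is degenerate and that a small change of target gives stability. We first reduce the adaptive network near a periodic solution exactly to a finite-dimensional map, and obtain a local slow manifold and averaging theorem from the firing-time spectrum. For $N$ neurons with equal total input weight, commensurate synchrony then always has at least $N-1$ neutral directions besides time translation. Under two scalar non-degeneracy conditions, and for almost all such positive weights on any connected graph with an autapse at each node, it is not asymptotically stable for any fibre lengths or plasticity parameters. With slow plasticity and an explicit small-gain condition it is nonlinearly unstable. Next we consider strongly connected networks with identical instantaneous autapses and equal total cross-coupling of one sign, under small-gain and non-degeneracy conditions. A small common shift of the thresholds, in the correct direction, makes a nearly synchronous solution locally exponentially stable when plasticity is sufficiently slow and of sufficiently high gain. One shift serves for all network sizes, graphs and fibre lengths. Edge-dependent shifts likewise stabilise, to any accuracy, any prescribed pattern with one spike per neuron per cycle.
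\end{abstract}

\section{Introduction}

A basic question in theoretical neuroscience is how neurons joined by axons of very different lengths come to fire together. Myelin sets the conduction speed of an axon and responds to its activity \cite{Gibson}, so white matter plasticity is a natural candidate mechanism. The difficulty is that the glia on a fibre can sense passing spikes but have no obvious access to their timing at the target \cite{Pajevic}. The Haken Lighthouse model \cite{Haken,Coombes25} is a convenient setting in which to ask whether such local information is enough, since it retains individual spikes and yet can be analysed.

Coombes, Thul, Ruschel and Nicks \cite{CTRN} recently equipped this model with a rule in which each fibre compares a threshold with the presynaptic activity accumulated during one transit time. A threshold of $p$ cycles favours a delay of $p$ periods. They proposed these \emph{commensurate} delays as a route to synchrony and as a principle for sculpting large networks. Their slow--fast analysis is formal, and their first open problem is to construct an invariant manifold and averaging theory based on the firing-time spectrum. They also leave open whether the states selected by the rule in a general network are stable to perturbations of the spike times.

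Related rules have been studied for phase oscillators. Park and Lefebvre \cite{Park} adapt delays using the phase mismatch between source and target. Jolly \emph{et al.} \cite{Jolly} use activity accumulated in transit, and find increased coherence on rings and connectomes. Ruschel \emph{et al.} \cite{Ruschel} use presynaptic frequency alone, and show for a ring that an equilibrium at the threshold frequency repels along an absolutely stable branch. With fixed delays there are stability criteria that are independent of the graph \cite{Earl} or of the size of the delays \cite{YWPT}. For Lighthouse networks with one fixed delay, the linear stability of synchrony is treated in \cite{Coombes25}.

This paper makes three contributions. The first is the local slow manifold and averaging theory requested in \cite{CTRN} (Theorem~\ref{th:slow}). The second shows that exact commensurability is generically the wrong target (Theorem~\ref{th:no}). When all of its inputs coincide, a Lighthouse neuron responds to timing errors only through their variance. The restoring force is therefore even in the perturbation, and for non-degenerate parameters a topological index rules out attraction at every rate of plasticity. The third shows that the rule does work once its thresholds are displaced (Theorem~\ref{th:yes}). For identical neurons with instantaneous autapses, equal total cross-coupling of one sign, and small-gain and non-degeneracy conditions, slow high-gain plasticity locally stabilises near-synchrony on every strongly connected graph and for all fibre lengths. The fibres need no information about their lengths or their targets. With edge-dependent thresholds the same holds for any other phase-locked pattern.

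In Sec.~\ref{sec:model} we define the model, and in Sec.~\ref{sec:slow} we give the slow--fast theory. Section~\ref{sec:no} treats commensurate synchrony, together with networks that have one conduction speed per neuron. Section~\ref{sec:yes} constructs stable states, and Sec.~\ref{sec:disc} discusses the scope of the results. The longer proofs are in two appendices.

\section{The adaptive Lighthouse model\label{sec:model}}

Take $N\geq2$ neurons with real weight matrix $W=(w_{ij})$. We call $e=(i,j)$ an edge from $j$ to $i$ if $w_{ij}\neq0$, and assume that every neuron has an outgoing edge. The phases $\theta_i\in\RSet$ obey
\begin{equation}
\dot\theta_i=S(\psi_i),\qquad \psi_i(t)=\sum_j w_{ij}\sum_m\eta(t-t_{ij}^m).
\label{model}
\end{equation}
Here $S$ is a positive $C^3$ function with bounded derivative. The synaptic response is $\eta(t)=\alpha^2t\e^{-\alpha t}$ for $t\geq0$ and zero otherwise, with $\alpha>0$. Neuron $j$ fires at the times $T_j^m$ at which $\theta_j=2\pi m$. An autapse may be \emph{instantaneous}, meaning that $t_{ii}^m=T_i^m$. Every other edge has a length $d_e>0$, a speed $c_e(t)>0$ and a delay $\tau_e=d_e/c_e$. We adopt the convention that a spike evokes one copy of $\eta$, starting at the arrival time defined by
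\begin{equation}
t_e^m-\tau_e(t_e^m)=T_j^m.
\label{arrival}
\end{equation}

The speeds follow the rule of \cite{CTRN}, which we write as
\begin{equation}
\begin{gathered}
\dot c_e=\varepsilon f_e(c_e,a_e),\qquad a_e(t)=\theta_j(t)-\theta_j(t-\tau_e(t)),\\
f_e(c,a)=\gamma(c_e^0-c)+\tanh\big(\sigma(a-h_e)\big).
\end{gathered}
\label{rule}
\end{equation}
The baselines $c_e^0$, thresholds $h_e$ and steepness $\sigma$ are positive. In terms of the gain $\kappa$ and time constant $\tau_w$ of \cite{CTRN} we have $\varepsilon=\kappa/\tau_w$ and $\gamma=1/\kappa$. Thus small $\varepsilon$ means slow plasticity and small $\gamma$ means high gain. We allow the limit $\gamma=0$.

By a \emph{periodic solution} we mean one in which each neuron fires once per period, the speeds are periodic, and $\dot\tau_e<1$. The last condition prevents spikes from overtaking one another. Stability is always understood up to time translation.

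\section{Phase-locked states and their slow drift\label{sec:slow}}

We begin by recalling the theory for frozen speeds \cite{CTRN}. Let $P(t)=\sum_{m\in\ZSet}\eta(t-mT)$. The firing times $T_i^m=mT+\phi_i$ define a phase-locked state if
\[
\int_0^TS(X_i(t))\,\d t=2\pi,\qquad X_i(t)=\sum_jw_{ij}P(t+\phi_i-\phi_j-\tau_{ij}).
\]
Linearising the condition that $\theta_i$ advances by $2\pi$ between spikes gives
\begin{equation}
S(X_i(0))\,(\delta T_i^{m+1}-\delta T_i^m)=\sum_jw_{ij}\sum_{n\in\ZSet}G_{ij,n}\,\delta t_{ij}^{m-n},
\label{linear}
\end{equation}
where
\[
G_{ij,n}=\int_0^TS'(X_i(t))\,\eta'(t+nT+\phi_i-\phi_j-\tau_{ij})\,\d t .
\]
For frozen speeds $\delta t_{ij}^m=\delta T_j^m$. Perturbations proportional to $z^m$ are then governed by the matrix
\[
\cM_{ij}(z)=(z-1)S(X_i(0))\,\delta_{ij}-w_{ij}\sum_nG_{ij,n}z^{-n},\qquad |z|>\e^{-\alpha T}.
\]
This is the matrix of \cite{CTRN} with $z=\e^\lambda$. The additional diagonal term written there equals $\int_0^TS'(X_i)X_i'\,\d t$, which is zero. Time translation gives $\cM(1)\one=0$, where $\one=(1,\ldots,1)^\top$.

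The adaptive network has state-dependent delays and a non-smooth synaptic response. Its recent history is nevertheless fixed by finitely many numbers, and integration of the phase restores one derivative. We write $C^{1,1}$ for maps with a locally Lipschitz derivative.

\begin{lemma}\label{lem:map}
Near any periodic solution, \eqref{model}--\eqref{rule} is represented exactly by a finite-dimensional return map
\[
\cF(Y,c)=\big(\cF_1(Y,c),\;c+\varepsilon\cG(Y,c)\big),
\]
where $\cG_e$ is the integral of $f_e$ over one return. Both $\cF_1$ and $\cG$ are $C^{1,1}$ in the state and the parameters, including at $\varepsilon=0$ and when events coincide. For frozen speeds, the eigenvalues of $\D_Y\cF_1$ in $|z|>\e^{-\alpha T}$ are the roots of $\det\cM$, counted with multiplicity, with one root $z=1$ removed.
\end{lemma}

The eigenvalues of $\D\cF$ at a fixed point will be called its \emph{multipliers}. Suppose that $z=1$ is a simple root of $\det\cM$ for a phase-locked state with frozen speeds $c^*$. By Lemma~\ref{lem:map} the state continues to a branch $Y^*(c)$ with period $T(c)$. Let $\bar f_e(c)$ be the average of $f_e$ over one cycle on this branch.

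\begin{theorem}\label{th:slow}
In this situation the following hold.
\begin{enumerate}
\item[(a)] Suppose that all other roots of $\det\cM$ lie in $|z|<1$. There is a neighbourhood of the state in which, for all small $\varepsilon$, the return map has a locally invariant Lipschitz graph $Y=Y^*(c)+O(\varepsilon)$. While an orbit stays in this neighbourhood it approaches the graph geometrically, and its speeds follow $\dot c=\varepsilon\bar f(c)$ with error $O(\varepsilon)$ over times $O(1/\varepsilon)$.
\item[(b)] Suppose that, for $\gamma=\gamma_0$, we have $\bar f(c^*)=0$ with $\D\bar f(c^*)$ invertible. As $(\varepsilon,\gamma)\to(0^+,\gamma_0)$ there is a periodic solution within $O(\varepsilon+|\gamma-\gamma_0|)$ of the state. Its multipliers are the eigenvalues of the frozen map, up to $o(1)$, together with the numbers $1+\varepsilon T(\mu+o(1))$, where $\mu$ runs over the eigenvalues of $\D\bar f(c^*)$.
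\end{enumerate}
\end{theorem}

Both results are proved in Appendix~\ref{app:A}. We next show that the hypothesis of a simple root fails at the very state that commensurate thresholds are meant to select.

\section{Commensurate synchrony\label{sec:no}}

Suppose that the spikes of neuron $j$ reach their targets at times $u_j$ modulo $T$. The locking conditions become $\cH_i(T,u)=0$, where
\begin{equation}
\cH_i(T,u)=\int_0^TS\Big(\sum_jw_{ij}P(t-u_j)\Big)\d t-2\pi .
\label{H}
\end{equation}
These are the locking conditions of the undelayed network. They apply whenever all delays are integer multiples of $T$, and also in a second situation.

\subsection{One speed per neuron}

In the large network considered in \cite{CTRN}, all edges leaving neuron $j$ share one length, baseline, threshold and speed $c_j$, and there are no instantaneous autapses. We call this the \emph{node-wise} model.

\begin{proposition}\label{prop:node}
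For any weights, the period and arrival times of a periodic solution of the node-wise model satisfy $\cH_i(T,u)=0$ for all $i$. Conversely, each solution of these equations is realised, for any lengths, baselines and thresholds, when $\varepsilon$ is small.
\end{proposition}

\begin{proof}
A spike of $j$ reaches all of its targets together, which gives the first claim. Conversely, $(T,u)$ determines $\psi_j$, and \eqref{rule} becomes a scalar $T$-periodic equation for $c_j$. Its right-hand side has a negative derivative in $c_j$, is positive for small $c_j$, and is negative for large $c_j$. It therefore has a unique periodic solution, which lies in a compact subset of $(0,\infty)$ independent of $\varepsilon$. Hence $\dot\tau_j=O(\varepsilon)$. Finally, choose the additive constant in $\theta_j$ so that $j$ fires at $u_j-\tau_j(u_j)$.
\end{proof}

Node-wise plasticity therefore cannot produce a phase-locked state in a network that has none without delays.

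\subsection{Coincident arrivals}

From now on we assume that $\sum_jw_{ij}=\Gamma$ for all $i$, and fix $T$ with $\int_0^TS(\Gamma P)\,\d t=2\pi$. Then $u=0$ solves the locking conditions. We consider two kinds of periodic solution with this arrival pattern.
\begin{enumerate}
\item[(I)] \emph{Commensurate synchrony.} All neurons fire together, and each plastic delay is constant and equal to $p_eT$ for an integer $p_e\geq1$. This solution exists when $f_e(d_e/(p_eT),2\pi p_e)=0$, which is the steady state condition of \cite{CTRN}. For $\gamma=0$ and $h_e=2\pi p_e$ it exists for all lengths.
\item[(II)] A periodic solution of the node-wise model with $u=0$, for arbitrary thresholds.
\end{enumerate}
Define the constants
\[
s_0=S(\Gamma P(0)),\qquad \cH_T=\partial_T\cH_i(T,0),\qquad C=\int_0^TS''(\Gamma P)\,(P')^2\,\d t .
\]

The key observation is that
\begin{equation}
\partial_{u_j}\cH_i(T,0)=-w_{ij}\int_0^TS'(\Gamma P)P'\,\d t=0,
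\label{flat}
\end{equation}
because the integrand is the derivative of a periodic function. For $j\neq k$ we have
\[
\partial_{u_k}\partial_{u_j}\cH_i=w_{ij}w_{ik}\int_0^TS''(\psi_i)P'(t-u_j)P'(t-u_k)\,\d t .
\]
This is Lipschitz in $u$, since $P'$ is bounded and of bounded variation. The function $\partial_{u_j}\cH_i$ depends only on the differences $u_k-u_j$, so the remaining second derivatives also exist and are Lipschitz. Hence
\begin{equation}
\cH_i(T,u)=-\tfrac12CV_i(u)+O(|u|^3),
\label{expansion}
\end{equation}
where
\begin{equation}
V_i(u)=\sum_{j<k}w_{ij}w_{ik}(u_j-u_k)^2=\Gamma\sum_jw_{ij}u_j^2-\Big(\sum_jw_{ij}u_j\Big)^2 .
\label{V}
\end{equation}
For positive weights, $V_i/\Gamma^2$ is the variance of the arrival times at neuron $i$. We call $u$ \emph{isovariant} if it is not a multiple of $\one$ and $V_1(u)=\cdots=V_N(u)$. Such patterns are exceptional.

\begin{lemma}\label{lem:generic}
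Fix a weakly connected directed graph with a loop at every node, and $\Gamma>0$. For almost all positive weights on this graph with row sums $\Gamma$ there is no isovariant pattern. The same holds for almost all real weights with any given common row sum on the complete graph with $N\geq3$, with or without loops.
\end{lemma}

\begin{proof}
First consider patterns that are non-constant on the inputs of every neuron. Normalise by $u_1=0$ and $|u|=1$, and let $v$ be the common value of the $V_i$. The pair $(u,v)$ has $N-1$ degrees of freedom. For fixed $(u,v)$, the equation $V_i(u)=v$ is a non-trivial polynomial condition on row $i$ alone, because the last term in \eqref{V} is a non-zero quadratic on the affine space of admissible rows. The $N$ equations thus have codimension $N$. The semialgebraic set of solutions $(u,v,W)$ therefore has smaller dimension than the space of weights, and projects to a null set.

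Now let $u$ be constant on the inputs of some neuron $i$, so that $v=0$. For positive weights this makes $u$ constant on the inputs of every neuron, and hence constant by connectedness. On a complete graph $u$ can differ from a constant only at node $i$. Then $V_k=0$ for $k\neq i$ requires $w_{ki}(\Gamma-w_{ki})=0$, which again defines a null set.
\end{proof}

To control the remaining multipliers we use the \emph{small-gain condition}
\begin{equation}
\Lambda\max_i\sum_j|w_{ij}|<s_0,\qquad \Lambda=\sup|S'|\sum_{n\geq1}n\int_0^T|\eta'(t+nT)|\,\d t .
\label{SG}
\end{equation}
Put $G(z)=\sum_{n\geq0}z^{-n}\int_0^TS'(\Gamma P(t))\eta'(t+nT)\,\d t$. By \eqref{flat}, $G(1)=0$, and so $|G(z)|\leq\Lambda|z-1|$ for $|z|\geq1$. Differentiating \eqref{H} gives $\cH_T=s_0-\Gamma G'(1)$, so \eqref{SG} implies $\cH_T>0$.

Condition \eqref{SG} allows strong coupling. If $\alpha T\geq1$ then $\Lambda=P(0)\sup|S'|$. For the parameters of \cite{CTRN}, namely $S(\psi)=1/(1+\e^{-10\psi})$ and $\alpha=1$, we have $T>2\pi$ and hence $\Lambda<0.03$. For non-negative weights $s_0\geq1/2$, so \eqref{SG} holds whenever $0<\Gamma\leq16$. In this case $C<0$, because $S$ is strictly concave for positive input.

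\begin{theorem}\label{th:no}
Consider a solution of type (I) or (II), with any $\varepsilon>0$ and $\gamma\geq0$.
\begin{enumerate}
\item[(i)] The multiplier $1$ has at least $N-1$ independent eigenvectors.
\end{enumerate}
Suppose further that $\cH_T\neq0$, $C\neq0$ and there is no isovariant pattern.
\begin{enumerate}
\item[(ii)] The solution is not asymptotically stable.
\item[(iii)] If exactly $N-1$ multipliers, counted with algebraic multiplicity, lie on the unit circle, then the solution is Lyapunov unstable.
\item[(iv)] In case (I), if \eqref{SG} holds and $\varepsilon$ is small, all but these $N-1$ multipliers lie inside the unit circle. Commensurate synchrony is then unstable although it has no growing linear mode.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:B}. In case (iv) it gives, for every large $k$, a perturbation of size $O(1/k)$ that reaches a fixed size within $k$ cycles. It also shows that the leading change of the pattern $u$ in one cycle is the quadratic map $Q$ determined by
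\begin{equation}
\big(s_0I-G'(1)W\big)Q(u)=\tfrac12CV(u)\quad\text{modulo }\one .
\label{normal}
\end{equation}
Neither the lengths nor the plasticity parameters appear in \eqref{normal}. With the speeds deleted from the state, the proofs of (i)--(iii) also apply to synchrony with one fixed positive delay, the setting of \cite{Coombes25}.

For two neurons, the degeneracy in (i) is visible in \cite{CTRN} as the attachment of asymmetric branches at $\tau=pT$. That symmetric pair has $V_1\equiv V_2$, so it belongs to the exceptional set in Lemma~\ref{lem:generic}. Equilibria with a vanishing linearisation also occur in Kuramoto networks on special graphs \cite{Sclosa}, whereas (i) holds on every graph.

\section{Sculpting a stable state\label{sec:yes}}

The variance in \eqref{expansion} acquires a linear term if the arriving volley is displaced from the neuron's own spike. To exploit this, let each neuron have an instantaneous autapse of weight $w_0$, and let
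\[
W=w_0I+w_1\widehat W,\qquad \Gamma=w_0+w_1 .
\]
Here $\widehat W$ is an irreducible stochastic matrix with zero diagonal, and each of its edges has its own speed. If all other spikes arrive a time $x$ after the neuron fires, its input is
\[
X(t;x)=w_0P(t)+w_1P(t-x).
\]
Let $\cH(T,x)=\int_0^TS(X)\,\d t-2\pi$. Under \eqref{SG}, the equation $\cH=0$ defines a period $T(x)$ for small $x$, continuing the period fixed in Sec.~\ref{sec:no}. By the calculation leading to \eqref{expansion},
\begin{equation}
b:=-\partial_x\cH=(C+o(1))\,w_0w_1x,\qquad T'(x)=b/\partial_T\cH .
\label{b}
\end{equation}

With $T=T(x)$, a fibre with delay $pT+y$ and threshold $2\pi p+\chi$ receives the mean drive
\[
\Phi(y,x,\chi)=\int_0^1\tanh\big(\sigma(a(s)-\chi)\big)\,\d s,\qquad a(s)=\int_{sT-y}^{sT}S(X(t;x))\,\d t .
\]
This decreases strictly from $1$ to $-1$ as $\chi$ increases. Let $\chi_x(y)$ be its zero. The function $\chi_x$ depends on the neuron and on $\sigma$, but not on the network.

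\begin{theorem}\label{th:yes}
Assume \eqref{SG} and $Cw_0w_1\Gamma\neq0$. There is an $x_0>0$, depending only on $S$, $\alpha$, $w_0$, $w_1$ and $T(0)$, with the following property. Let $|x|<x_0$ and $Cw_0w_1x>0$. Take any $N$, $\widehat W$, lengths, baselines and $\sigma$, any pattern $\phi\in[0,T(x))^N$, and any integers $p_{ij}\geq1$ such that
\[
\tau_{ij}^*=p_{ij}T(x)+x+\phi_i-\phi_j>0 .
\]
Choose the thresholds
\begin{equation}
h_{ij}=2\pi p_{ij}+\chi_x(x+\phi_i-\phi_j).
\label{thresholds}
\end{equation}
Then, for all sufficiently small $\varepsilon>0$ and $\gamma\geq0$, the adaptive network has a locally exponentially stable periodic solution. Its period, firing-time differences and delays are within $O(\varepsilon+\gamma)$ of $T(x)$, $\phi_i-\phi_j$ and $\tau^*_{ij}$.

If instead $Cw_0w_1x<0$, and $|x|$ is small for the given $\widehat W$ and $p$, such a solution still exists for small $\varepsilon$ and $\gamma$, but has $N-1$ multipliers outside the unit circle.
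\end{theorem}

The required smallness of $\varepsilon$ and $\gamma$, and the error constant, may depend on all of the chosen data. For synchrony, \eqref{thresholds} reads $h_e=2\pi p_e+\chi$ with one shift $\chi=\chi_x(x)$ on every fibre. This shift is continuous in $x$, and $\chi/x$ lies between the extreme values of $S(X)$. Hence every sufficiently small shift with $Cw_0w_1\chi>0$ works on all of these networks at once.

The passage from synchrony to other patterns uses the familiar node-wise time shift \cite{Popovych,Luecken}. The substance of the proof is that the fast and slow stability conditions both hold uniformly in $\widehat W$ and $p$. We verify them in turn.

\subsection{Stability of the spike times}

Freeze the delays at $\tau^*$. Then $T_i^m=mT+\phi_i$ is a phase-locked state with $X_i=X(\cdot\,;x)$ for all $i$. For $\xi\in\{0,x\}$ put
\[
G^\xi(z)=\sum_{n\in\ZSet}G^\xi_nz^{-n},\qquad G^\xi_n=\int_0^TS'(X(t;x))\,\eta'(t+nT-\xi)\,\d t .
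\]
We have $w_1G^x(1)=b$. Since $\int_0^TS'(X)X'\,\d t=0$, we also have $w_0G^0(1)=-b$. Therefore
\begin{equation}
\cM(z)=\big[(z-1)A(z)+b\big]I-\big[(z-1)B(z)+b\big]\widehat W(z),
\label{Mx}
\end{equation}
where $\widehat W(z)$ has entries $\widehat w_{ij}z^{-p_{ij}}$ and
\[
A(z)=S(X(0;x))-w_0\frac{G^0(z)-G^0(1)}{z-1},\qquad B(z)=w_1\frac{G^x(z)-G^x(1)}{z-1}.
\]

Only the terms with $n\geq-1$ are non-zero. The quotient $(z^{-n}-1)/(z-1)$ equals $-\sum_{k=1}^nz^{-k}$ for $n\geq1$, and equals $1$ for $n=-1$. As $x\to0$ we have $\sum|n||G_n^\xi|\leq\Lambda+o(1)$, and $\sum n^2|G_n^\xi|$ stays bounded. By \eqref{SG} there are thus constants $g,K>0$, independent of the network, such that for small $x$ and $|z|\geq1$,
\begin{gather*}
|A(z)|-|B(z)|\geq g,\qquad A(1)-|B(1)|\geq g,\qquad A(1)-B(1)\leq K,\\
|(A-B)(z)-(A-B)(1)|\leq K|z-1| .
\end{gather*}

Suppose that $Cw_0w_1x>0$, so that $b>0$ by \eqref{b}. For $|z|\geq1$ we have $2\re(z-1)\geq-|z-1|^2$. Consequently
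\begin{align*}
|(z-1)A+b|^2-|(z-1)B+b|^2&=|z-1|^2\big(|A|^2-|B|^2\big)+2b\re\big[(z-1)(A-B)\big]\\
&\geq(g^2-3Kb)\,|z-1|^2 .
\end{align*}
Choose $x_0$ so that $3Kb<g^2$. Then $\cM(z)$ is strictly diagonally dominant, and so invertible, whenever $|z|\geq1$ and $z\neq1$. This use of diagonal dominance follows \cite{Earl}.

At $z=1$ we have $\cM(1)=b(I-\widehat W)$, with kernel spanned by $\one$. Let $\ell$ be the stationary probability vector of $\widehat W$. Put $\rho_{ij}=\ell_i\widehat w_{ij}$, so that $\sum_e\rho_e=1$, and let $\bar p=\sum_e\rho_ep_e$. Then
\[
\ell^\top\cM'(1)\one=A(1)-B(1)+b\bar p>0 .
\]
Thus $z=1$ is a simple root, and all other roots lie inside the unit circle.

\subsection{Stability of the conduction speeds}

Set $\gamma=0$. By \eqref{thresholds}, $\tau^*$ is an equilibrium of the averaged flow. Change the frozen delays by $\delta\tau_e$, and let $\delta T$ and $\delta\phi_i$ be the resulting first-order changes of the locked state. The arrival offset on edge $(i,j)$ changes by
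\[
\delta x_{ij}=\delta\tau_{ij}-p_{ij}\delta T+\delta\phi_j-\delta\phi_i .
\]
The unperturbed arrivals at $i$ from other neurons coincide. The first-order change of $X_i$ therefore depends only on $\delta T$ and on the mean $\delta x_i=\sum_j\widehat w_{ij}\delta x_{ij}$. The locking condition gives $\partial_T\cH\,\delta T=b\,\delta x_i$. So all the $\delta x_i$ have a common value $\delta x$, with $\delta T=T'\delta x$, and to first order every input moves along the family $X(\cdot\,;x)$. Averaging $\delta x_{ij}$ with the weights $\rho_{ij}$ cancels the phases and gives
\[
\delta x=\frac{\sum_e\rho_e\delta\tau_e}{1+\bar pT'},\qquad
\delta\bar f_e=\Phi_y\,(\delta\tau_e-p_eT'\delta x)+\Phi_x\,\delta x .
\]
Here the derivatives of $\Phi$ are evaluated on edge $e$. In the slow time $\varepsilon t$, the linearised averaged flow is therefore
\begin{equation}
\delta\tau_e'=-k_e\Big(\delta\tau_e-q_e\sum_{e'}\rho_{e'}\delta\tau_{e'}\Big),\qquad
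q_e=\frac{p_eT'-r_e}{1+\bar pT'},
\label{rankone}
\end{equation}
with $k_e=\Phi_y(\tau_e^*)^2/d_e$ and $r_e=\Phi_x/\Phi_y$.

We claim that $k_e>0$ and that $r_e=O(x)$ uniformly in $\sigma$, $\chi$ and $|y|\leq2T$. The derivatives $\Phi_y$ and $\Phi_x$ are the integrals of $\partial_ya$ and $\partial_xa$ against the same positive weight $\sigma\sech^2(\sigma(a-\chi))$, and $\partial_ya\geq\min S(X)>0$. Moreover
\[
-w_1P'(t-x)=-\frac{w_1}{\Gamma}X'(t;x)+\frac{w_0w_1}{\Gamma}\big(P'(t)-P'(t-x)\big),
\]
and the last term is $O(x)$ in $L^1$ over a period. Together with $T'=O(x)$ this gives
\[
\partial_xa=-\frac{w_1}{\Gamma T}\,\partial_sa+O(x).
\]
The first term integrates to zero against the weight, because $a$ is periodic in $s$. This proves the claim, and we decrease $x_0$ so that $|r_e|\leq1/2$.

Since $T'>0$ by \eqref{b},
\begin{equation}
\sum_e\rho_e|q_e|\leq\frac{\bar pT'+1/2}{1+\bar pT'}<1,
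\label{loop}
\end{equation}
however large the integers $p_e$ may be. Suppose that \eqref{rankone} has an eigenvector $\xi$ whose eigenvalue satisfies $\re\mu\geq0$. Then
\[
|\xi_e|=\Big|\frac{k_eq_e}{\mu+k_e}\sum_{e'}\rho_{e'}\xi_{e'}\Big|\leq|q_e|\sum_{e'}\rho_{e'}|\xi_{e'}| .
\]
Multiplying by $\rho_e>0$ and summing contradicts \eqref{loop}. Hence all eigenvalues have negative real part, and Theorem~\ref{th:slow}(b) with $\gamma_0=0$ proves the first part of Theorem~\ref{th:yes}.

\subsection{The opposite shift}

Now fix $\widehat W$ and $p$, and let $x\to0$ with $b<0$. By diagonal dominance in \eqref{Mx}, every root with $|z|\geq1$ satisfies $|z-1|\leq2|b|/g$. Write $z=1+b\mu$, and let $A_0>|B_0|$ be the limits of $A(1)$ and $B(1)$. Locally uniformly in $\mu$,
\[
b^{-N}\det\cM(1+b\mu)\longrightarrow\prod_\omega\big[(A_0-B_0\omega)\mu+1-\omega\big],
\]
where $\omega$ runs over the eigenvalues of $\widehat W$. The simple eigenvalue $\omega=1$ gives the root $z=1$. Each of the others gives a zero with $\re\mu<0$, since
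\[
2\re\big[(1-\omega)(A_0-B_0\bar\omega)\big]=(A_0+B_0)|1-\omega|^2+(A_0-B_0)(1-|\omega|^2)>0 .
\]
By Hurwitz's theorem, $z=1$ is simple and exactly $N-1$ roots lie outside the unit circle. Also $q_e\to0$, so \eqref{rankone} is again stable. Theorem~\ref{th:slow}(b) now completes the proof of Theorem~\ref{th:yes}. \qed

\section{Discussion\label{sec:disc}}

We have examined whether a myelination rule that senses only presynaptic activity can hold a Lighthouse network in synchrony. For the networks of Sec.~\ref{sec:yes}, with slow plasticity in the high-gain limit, the answer is decided by a small common shift $\chi$ of the commensurate thresholds. One sign gives an exponentially stable state and the other gives $N-1$ unstable directions. At $\chi=0$ the state is linearly neutral and, when there is no isovariant pattern, nonlinearly unstable. For the excitatory neurons of \cite{CTRN} the stable sign is negative, so spikes should arrive slightly before their target fires.

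Equation \eqref{rankone} shows why it helps to accumulate activity over the transit time. Each fibre senses its own delay directly, and the feedback through the network period has gain below one for all lengths. A rule driven by frequency alone lacks this direct measurement, which is consistent with the instability found in \cite{Ruschel}.

The stability results have several limitations. They are local, and do not show that a network reaches the stable state from arbitrary initial delays or phases. Theorem~\ref{th:yes} assumes identical autapses and equal total input. Its stable solutions persist under small changes of the weights, but the tolerance depends on the network. Parts (ii)--(iv) of Theorem~\ref{th:no} do not cover weights that admit an isovariant pattern. Finally, Theorem~\ref{th:slow} does not describe the jumps that follow a loss of stability. The finite-dimensional map of Lemma~\ref{lem:map} offers a starting point for treating these jumps, and with them the relaxation oscillations observed in \cite{CTRN}.

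\appendix

\section{The return map and the slow manifold\label{app:A}}

\begin{proof}[Proof of Lemma~\ref{lem:map}]
Choose the time origin away from all firings and arrivals of the periodic solution, and take the section $\theta_1=\theta_1(0)$ modulo $2\pi$. Fix an integer $L$ such that $LT$ exceeds every delay. The vector $Y$ records
\begin{itemize}
\item the phases $\theta_2,\ldots,\theta_N$ modulo $2\pi$;
\item the last $L$ firing times of each neuron and the last $L$ arrival times on each edge, measured from the section;
\item two coefficients $(k_i,l_i)$ for each neuron, such that all earlier arrivals contribute $(k_i+l_it)\e^{-\alpha t}$ to $\psi_i$.
\end{itemize}
These data determine the spikes in flight and the inputs over the whole memory interval of \eqref{rule}.

During one return each neuron fires once and each edge delivers one spike. Treat these event times and the return time as unknowns, identifying an instantaneous arrival with its firing. The integral $\int_s^tS(\psi_i)$ is $C^{1,1}$ in its endpoints, in $Y$ and in the unknowns. Indeed $\psi_i$ is Lipschitz in all of them, and the derivative of the integral with respect to an arrival time $t_e$ is
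\begin{equation}
-w_e\int_s^tS'(\psi_i(t'))\,\eta'(t'-t_e)\,\d t' .
\label{causal}
\end{equation}
This is Lipschitz because $\eta'$ is bounded and of bounded variation. Hence $\theta_i(t)$ is $C^{1,1}$. So is $c_e(t)$, which solves a scalar ordinary differential equation with the $C^{1,1}$ right-hand side $\varepsilon f_e\big(c,\int_{t-d_e/c}^tS(\psi_j)\big)$.

The unknowns are fixed by the firing conditions, by \eqref{arrival} and by the section condition. Order them by their times on the periodic solution. The derivative \eqref{causal} vanishes if $t_e\geq t$, and a delayed spike is emitted strictly before it arrives. The Jacobian of these conditions is therefore triangular, even when events coincide. Its diagonal entries have the form $S(\psi_i)>0$ or $1-\dot\tau_e>0$. The implicit function theorem gives $C^{1,1}$ event times. Updating the lists, and absorbing the oldest arrivals into $(k_i,l_i)$, are smooth operations. This proves the regularity of $\cF_1$ and $\cG$. The argument is unchanged if small constant currents are added to the equations for $\theta_i$ as further parameters.

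For the spectral statement, adjoin the absolute time of the section crossing to the state. This adds one eigenvalue $1$. A generalised eigenvector with eigenvalue $z\neq0$ generates a linearised orbit for all $m\in\ZSet$, of the form $z^m$ times a polynomial in $m$. If $|z|>\e^{-\alpha T}$, the linearised input on this orbit equals the convergent sum over all past arrivals. This is because the difference has the same form in $m$ and also solves the free synaptic equation, whose only multiplier is $\e^{-\alpha T}$. The firing times therefore solve \eqref{linear}. Conversely, for frozen speeds, a solution of \eqref{linear} of this form determines the inputs, phases and section times, and hence the orbit. The two solution spaces are thus isomorphic. By the local Smith form of $\cM$, their dimension is the order of the zero of $\det\cM$ at $z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:slow}]
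(a) We use the classical graph transform \cite{Fenichel,Nipp}. Put $y=Y-Y^*(c)$, and choose a norm in which the frozen derivative is a contraction. Work on $|y|\leq r$ and a small ball of speeds, and cut off $\cG$ smoothly near the boundary of the ball. The image $y^+$ vanishes when $y=0$ and $\varepsilon=0$. By Lemma~\ref{lem:map}, its Lipschitz constants are at most some $q<1$ in $y$, and $O(r+\varepsilon)$ in $c$.

On any $1$-Lipschitz graph, $c\mapsto c+\varepsilon\cG$ is a homeomorphism of the ball whose inverse has Lipschitz constant $1+O(\varepsilon)$. For small $r$ and then small $\varepsilon$, the image is again a $1$-Lipschitz graph in $|y|\leq r$. The vertical distance from a point to a graph contracts by the factor $q+O(\varepsilon)$. There is thus a unique invariant graph, and it attracts geometrically. The bound $|y^+|\leq q|y|+O(\varepsilon)$ shows that its height is $O(\varepsilon)$.

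Where the cut-off is inactive, $c^+=c+\varepsilon T(c)\bar f(c)+O(\varepsilon|y|+\varepsilon^2)$, and the return time is $T(c)+O(|y|+\varepsilon)$. After $m$ returns $|y|=O(q^m+\varepsilon)$. The discrete Gronwall inequality gives the averaging estimate.

(b) We solve $\cF_1=Y$ and $\cG=0$. At $\varepsilon=0$ the block $\D_Y\cF_1-I$ is invertible, and its Schur complement in the Jacobian of these equations is
\[
\D_c\cG+\D_Y\cG\,\D Y^*=T\,\D\bar f(c^*).
\]
The implicit function theorem gives the solution. Its multipliers away from $1$ converge to the frozen ones. For $z=1+\varepsilon\lambda$ the characteristic equation is
\[
\det\big(\D_c\cG-\lambda I-\D_Y\cG\,(\D_Y\cF_1-zI)^{-1}\D_c\cF_1\big)=0 .
\]
The left-hand side converges locally uniformly to $\det(T\D\bar f(c^*)-\lambda I)$, and Hurwitz's theorem gives the remaining multipliers.
\end{proof}

\section{Instability of coincident arrivals\label{app:B}}

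In this appendix we prove Theorem~\ref{th:no}. The return map is only $C^{1,1}$, so we cannot expand it to second order directly. Instead we hold nearby patterns in place with auxiliary currents, and then remove the currents.

\paragraph{A family of forced solutions.}
Replace the phase equation by $\dot\theta_i=S(\psi_i)+\zeta_i$, and write $\cF(\cdot\,;\zeta)$ for the return map, with the given solution at the origin. Let $\cA$ and $\cB$ be its derivatives there with respect to the state and to $\zeta$. For small $u$ with $u_1=0$, put
\[
\zeta_i(u)=-\frac{\cH_i(T,u)}{T}=\frac{C}{2T}V_i(u)+O(|u|^3).
\]
With these currents there is a $T$-periodic solution with arrival pattern $u$. In case (I), neuron $j$ fires at $u_j$ modulo $T$ and the speeds are unchanged, since $a_e=2\pi p_e$ still holds. In case (II) we use the construction of Proposition~\ref{prop:node}, which is $C^{1,1}$ in $u$ by the implicit function theorem. We obtain a $C^{1,1}$ family of states with $\cF(Z(u);\zeta(u))=Z(u)$.

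The derivative $Z_1=\D Z(0)$ is injective, because the state records the differences of arrival times. Since $\D\zeta(0)=0$ we have $\cA Z_1=Z_1$, which proves (i). As $\cF$ is $C^{1,1}$, we also have
\begin{equation}
\cF(Z(u)+y;0)=Z(u)+\cA y-\frac{C}{2T}\cB V(u)+O\big(|u|^3+|u||y|+|y|^2\big).
\label{main}
\end{equation}

\paragraph{Two linear facts.}
Suppose that $(\cA-I)y+\cB\zeta=0$. Then $y$ defines a first-order perturbation of the periodic solution, with some change $\delta T$ of period. By \eqref{flat}, the arrival times drop out of the linearised locking conditions, leaving
\begin{equation}
\cH_T\,\delta T+T\zeta_i=0,\qquad i=1,\ldots,N .
\label{solv}
\end{equation}
Hence $\cB\zeta\in\ran(\cA-I)$ only if $\zeta$ is a multiple of $\one$. As there is no isovariant pattern,
\begin{equation}
\cB V(u)\notin\ran(\cA-I)\quad\text{for }u\neq0 .
\label{fact1}
\end{equation}

We next show that
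\begin{equation}
\ker(\cA-I)=\ran Z_1 .
\label{fact2}
\end{equation}
If $\zeta=0$, then \eqref{solv} gives $\delta T=0$, so the perturbation is $T$-periodic. In case (I) it follows that $\delta\theta_j(t)=\delta\theta_j(t-p_eT)$, and so $\delta a_e=S(\psi_j)\delta\tau_e$. Thus $\delta c_e$ solves a homogeneous scalar equation with a negative coefficient, and being periodic it vanishes. The perturbation is then determined by its firing times, and lies in $\ran Z_1$. In case (II), subtract an element of $\ran Z_1$ and a time translation so that the arrival times are unperturbed. Then $\delta\psi_j=0$, and $\delta c_j=0$ for the same reason as before. By \eqref{arrival} the firing times are unperturbed, and so the whole perturbation vanishes.

\paragraph{The index is even.}
Let $y$ range over a complement of $\ran Z_1$, so that $(u,y)\mapsto Z(u)+y$ is a local coordinate system. By \eqref{fact1} and \eqref{fact2}, the map
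\[
\Psi(u,y)=(\cA-I)y-\frac{C}{2T}\cB V(u)
\]
vanishes only at the origin. Since $\Psi(su,s^2y)=s^2\Psi(u,y)$, its norm is bounded below by a positive multiple of $|u|^2+|y|$. It therefore dominates the remainder in \eqref{main}. Thus the origin is an isolated fixed point of $\cF$, and its index is, up to sign, the degree of $\Psi$.

Points with $u=0$ are critical for $\Psi$, and $\Psi(-u,y)=\Psi(u,y)$. The preimages of a regular value therefore come in pairs, and the index is even.

On the other hand, an asymptotically stable fixed point has odd index. We recall the argument, which uses an identity of Shub and Sullivan \cite{Shub}. For large $n$, the iterate $\cF^n$ maps a small ball into its interior and has no other fixed point there, so its index is $1$. Near the origin,
\[
\xi-\cF^n(\xi)=\big(I+\cA+\cdots+\cA^{n-1}+o(1)\big)\big(\xi-\cF(\xi)\big).
\]
The matrix is invertible when $n$ is a large prime, so $\cF$ has index $\pm1$. This proves (ii).

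\paragraph{The quadratic normal form.}
Assume the hypothesis of (iii). If some multiplier lies outside the unit circle, instability follows from linearisation. Otherwise the state space is $\ran Z_1\oplus\ran(\cA-I)$, and $\cA$ is a contraction on the second summand in a suitable norm. Take $y$ in this summand and decompose
\[
-\frac{C}{2T}\cB V(u)=Z_1Q(u)+(I-\cA)R(u),
\]
with $Q$ and $R$ homogeneous quadratic maps. Since $Z(u)+Z_1Q(u)=Z(u+Q(u))+O(|u|^3)$, equation \eqref{main} becomes
\begin{equation}
u^+=u+Q(u)+O\big(|u|^3+|u||y|+|y|^2\big),\qquad y^+=\cA y+O\big(|u|^2+|y|^2\big).
\label{nf}
\end{equation}

To identify $Q$ in case (I), note that $R(u)+mZ_1Q(u)$, $m\in\ZSet$, is a linearised orbit with current $\zeta=-CV(u)/(2T)$. On it the firing and arrival times of the spikes of $j$ drift by $\nu_j$ per cycle, where $\nu=Q(u)$ modulo $\one$. Adding the current to \eqref{linear} and using $G(1)=0$ gives $s_0\nu-G'(1)W\nu+T\zeta=0$, which is \eqref{normal}.

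In both cases \eqref{fact1} shows that $Q(u)\neq0$ for $u\neq0$. It follows, as observed by Kaplan and Yorke \cite{Kaplan}, that $Q(u_*)=u_*$ for some $u_*\neq0$. For $N=2$ this is immediate. For $N\geq3$, the map $Q/|Q|$ of the unit sphere is even and so has even degree. It must have a fixed point, since otherwise it would be homotopic to the antipodal map. Rescaling this point gives $u_*$.

\paragraph{An escaping orbit.}
We construct an orbit that follows the ray through $u_*$, in the spirit of the asymptotic solutions of smooth flows in \cite{Kozlov}. Choose $\beta\in(0,1)$ such that $J=\D Q(u_*)-(1+\beta)I$ has no eigenvalue on the imaginary axis. Label successive returns by a decreasing integer $k=k_0,k_0-1,\ldots,k_1$, and seek
\[
u^{(k)}=\frac{u_*+k^{-\beta}v_k}{k},\qquad |v_k|\leq1 .
\]
For $v$ we use the maximum of adapted norms on the stable and unstable subspaces of $J$. For some $\lambda>0$ and all large $k$, the matrix $I+J/k$ then has norm at most $1-\lambda/k$ on the former, and its inverse has norm at most $1-\lambda/k$ on the latter.

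Given any such sequence $v$, define $y_k$ by the second component of the return map, starting from $y_{k_0}=0$. By \eqref{nf} and induction, $|y_k|\leq K/k^2$ if $K$ and then $k_1$ are chosen large, independently of $k_0$ and $v$. Substitution shows that the first equation in \eqref{nf} is equivalent to
\begin{equation}
v_{k-1}=v_k+\frac{Jv_k+r_k(v)}{k},\qquad r_k(v)=O\big(k^{-\beta}+k^{\beta-1}\big),
\label{shoot}
\end{equation}
where $r_k$ is continuous in $v$ and the bound is uniform.

Hold $r_k(v)$ fixed, and solve \eqref{shoot} as a linear recursion for a new sequence $\tilde v$. Prescribe zero stable part at $k_0$ and zero unstable part at $k_1$. Induction from the respective endpoints gives $\max|\tilde v_k|\leq\lambda^{-1}\max|r_k|$, which is at most $1$ for large $k_1$. By Brouwer's theorem the map $v\mapsto\tilde v$ has a fixed point, and this defines an orbit of $\cF$. The orbit starts at distance $O(1/k_0)$ from the origin and ends with $|u|\geq|u_*|/(2k_1)$. Since $k_1$ is fixed and $k_0$ is arbitrary, (iii) follows.

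\paragraph{Slow plasticity.}
It remains to prove (iv). In case (I) with frozen speeds,
\[
\det\cM(z)=(z-1)^N\det\Big(s_0I-\frac{G(z)}{z-1}\,\big(w_{ij}z^{-p_{ij}}\big)\Big),
\]
where $p_{ii}=0$ for an instantaneous autapse. By \eqref{SG} the second determinant has no zero in $|z|\geq1$. Let $E$ be the number of speeds. At $\varepsilon=0$ the multiplier $1$ therefore has algebraic multiplicity $N-1+E$, and all others lie inside the unit circle.

This multiplier is semisimple. Indeed $G(1)=0$ shows that every $\delta c$ gives an eigenvector with unperturbed firing times, and $\ran Z_1$ supplies $N-1$ more. On all of these eigenvectors $\delta a_e=S(\psi_j)\delta\tau_e$, so that
\[
\delta\cG_e=-\Delta_e\,\delta c_e,\qquad \Delta_e=\gamma T+\frac{2\pi\sigma d_e}{c_e^2}\sech^2\big(\sigma(2\pi p_e-h_e)\big)>0 .
\]
For small $\varepsilon>0$ the corresponding spectral subspace is close to this eigenspace. It contains $\ran Z_1$, on which $\delta c=0$, so $\delta c$ is a coordinate on its quotient by $\ran Z_1$. In this coordinate $\cA$ acts as $I-\varepsilon(\operatorname{diag}(\Delta_e)+o(1))$. The remaining $E$ multipliers therefore lie inside the unit circle, and (iii) applies. \qed

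\end{document}
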